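# A Short Proof of the Block Sparse Phase Transition Bound for Frequency Agile Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency agile radar (FAR) recovers extended targets by $\ell_{2,1}$ minimization. Li, Huang, Xu, Liu and Eldar predict the required number of pulses from an upper bound on the statistical dimension of the descent cone of the $\ell_{2,1}$ norm. We prove that bound, for all block sizes and sparsity levels, by summing one elementary inequality over the blocks. The proof needs only the Cauchy–Schwarz inequality. It involves no subdifferential, polar cone or projection, and it solves no optimization problem. We also give short derivations of elementary estimates of the radar curves. Finally, we show that the block recovery curve lies strictly below the standard one in every nondegenerate case.

## I. Introduction

Frequency agile radar (FAR) draws a new carrier frequency for each pulse and combines the echoes into a range-Doppler image. An extended target fills several range cells at one Doppler frequency. A scene with few such targets is therefore block sparse, and it can be reconstructed by $\ell_{2,1}$ minimization.

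Coherence arguments give sufficient conditions for exact reconstruction [2], [3], but these are conservative. Li et al. [1] obtained much more accurate predictions from the theory of Amelunxen et al. [4]. In that theory, the number of Gaussian measurements needed is governed by the statistical dimension of a descent cone. The main theorem of [1], Proposition 3 there, bounds this dimension for the $\ell_{2,1}$ norm. All the radar curves in [1] are derived from it.

The bound has a longer history. Stojnic [5] computed asymptotic block sparse thresholds by Lagrange duality. Donoho, Johnstone and Montanari [6] found the same expression as the minimax risk of block soft thresholding. Daei, Haddadi and Amini [7, Corollary 1] proved the finite-dimensional statement. The shortest earlier route known to us is the polarity method of [4], [8], which is applied to blocks in [9], [10] and presented concisely by Tropp [11]. It passes to the polar cone, describes that cone by the subdifferential, computes the subdifferential, and then computes a distance to it. The proof in [1] takes this route.

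This paper makes two contributions.

- We prove [1, Proposition 3] at full strength directly from the definition of the statistical dimension, omitting those four steps. The entire proof is Appendix A.
- We derive the orders of growth announced in [1] from explicit inequalities, in place of normal approximations and series expansions. The advantage of the block curve then follows separately, from the triangle inequality.

Section II recalls the radar model and Section III the necessary definitions. Section IV states the main bound and compares its proof with earlier ones. Section V treats the radar curves, and Section VI concludes. The proofs are in the appendices.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $t_+=\max(t,0)$. Logarithms are natural. The length of a standard Gaussian vector in $\mathbb R^m$ is denoted by $R_m$. It has the $\chi$ density

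$$
\phi_m(u)=\frac{u^{m-1}e^{-u^2/2}}{2^{m/2-1}\Gamma(m/2)}\quad(u\ge0),\qquad \phi_m(u)=0\quad(u<0).
$$

## II. Signal Model

We use the noiseless on-grid model of [1]. The radar sends $N$ pulses. Pulse $n$ has carrier frequency $f_c+C_n\Delta f$, where the $C_n$ are independent and uniform on $\{0,\dots,M-1\}$. With $\epsilon_n=1+C_n\Delta f/f_c$, its echo from one coarse range bin is

$$
y_n=\sum_{q=0}^{N-1}\sum_{p=0}^{M-1}x_{q,p}\,e^{j2\pi pC_n/M+j2\pi q\epsilon_n n/N}.
$$

The unknown vector has $N$ blocks in $\mathbb C^M$, one for each Doppler frequency. A scene with $K$ targets has at most $K$ nonzero blocks and at most $KM$ nonzero entries.

## III. Preliminaries

### A. Block Sparse Recovery

Let $\boldsymbol x\in\mathbb R^{md}$ have blocks $\boldsymbol x_1,\dots,\boldsymbol x_d\in\mathbb R^m$, and put $\|\boldsymbol x\|_{2,1}=\sum_i\|\boldsymbol x_i\|$. We call $\boldsymbol x$ *$s$ block sparse* if at most $s$ blocks are nonzero. Given $\boldsymbol\Psi\in\mathbb R^{n\times md}$ and the data $\boldsymbol\Psi\boldsymbol x$, one solves

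$$
\min_{\boldsymbol z}\|\boldsymbol z\|_{2,1}\quad\text{subject to}\quad\boldsymbol\Psi\boldsymbol z=\boldsymbol\Psi\boldsymbol x. \tag{1}
$$

The case $m=1$ is standard $\ell_1$ minimization.

### B. Statistical Dimension and Phase Transitions

The descent cone of the norm at $\boldsymbol x$ is

$$
D(\boldsymbol x)=\{t\boldsymbol h:\ t>0,\ \|\boldsymbol x+\boldsymbol h\|_{2,1}\le\|\boldsymbol x\|_{2,1}\}. \tag{2}
$$

The statistical dimension of a convex cone $C$ containing the origin is

$$
\delta(C)=\mathbb E\Big[\Big(\sup_{\boldsymbol h\in C,\ \|\boldsymbol h\|\le1}\langle\boldsymbol g,\boldsymbol h\rangle\Big)^2\Big], \tag{3}
$$

where $\boldsymbol g$ is a standard Gaussian vector. This is one of the standard equivalent definitions [4, Proposition 3.1], [11, Remark 3.2]. Another is the mean squared distance from $\boldsymbol g$ to the polar of $C$. (The definition displayed in [1] omits the polar. This is a misprint, since the results of [4] used there concern (3).)

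The significance of $\delta$ comes from [4, Theorem II]. Let $\boldsymbol\Psi$ have independent standard Gaussian entries, let $0<\eta<1$, and put $\Delta=\sqrt{8md\log(4/\eta)}$. The probability that $\boldsymbol x$ is the unique solution of (1) is at least $1-\eta$ if $n\ge\delta(D(\boldsymbol x))+\Delta$. It is at most $\eta$ if $n\le\delta(D(\boldsymbol x))-\Delta$. None of our proofs uses this theorem.

## IV. The Phase Transition Bound for Block Sparse Recovery

### A. Real-valued Signals

The following is the main theorem of [1].

**Proposition 1** ([1, Proposition 3]). *Let $m,d\ge1$ and $0\le s\le d$ be integers. Every $s$ block sparse $\boldsymbol x\in\mathbb R^{md}$ satisfies*

$$
\delta(D(\boldsymbol x))\le\varphi_m(s,d):=\inf_{\tau\ge0}\Big\{s(m+\tau^2)+(d-s)\int_\tau^\infty(u-\tau)^2\phi_m(u)\,du\Big\}. \tag{4}
$$

*Proof:* Given in Appendix A. ∎

The idea is to bound each $\langle\boldsymbol g_i,\boldsymbol h_i\rangle$ by a multiple $a_i\|\boldsymbol h_i\|$, plus $\tau$ times the change in the norm of block $i$. For a descent step these changes have a nonpositive sum, so only the $a_i$ remain.

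Neither $\tau$ nor the $a_i$ are new. The parameter $\tau$ plays the role of Stojnic's Lagrange multiplier [5]. When exactly $s$ blocks are nonzero, the $a_i$ are the blockwise distances that the polarity method computes. Absorbing a noise term into a penalty is also familiar from the analysis of the Lasso [12, Ch. 6].

The simplification is that the bound can be checked on a single block, without knowing that the $a_i$ are distances to any set. The comparison is as follows.

| Step | Polarity proof [1], [4], [11] | Appendix A |
|---|---|---|
| Bound $\delta$ by a distance to the polar cone | Conic duality | Omitted |
| Relate the polar cone to the subdifferential | Polarity theorem for descent cones | Omitted |
| Find the subdifferential of $\ell_{2,1}$ | Lemmas 1 and 2 of [1], and a gradient | Omitted |
| Obtain the $a_i$ | Minimization over the scaled subdifferential | Inequality (9) |
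| Take expectations | Second moments | The same |

The argument also needs no special cases. It covers $\boldsymbol x=\boldsymbol 0$, which the general bound quoted in [1] excludes. It covers signals with fewer than $s$ nonzero blocks without a monotonicity lemma.

The bound is known to be nearly exact. If exactly $s\ge1$ blocks are nonzero, the two sides of (4) differ by at most $2\sqrt{d/s}$ [7, Proposition 2].

### B. Complex-valued Signals

Identifying $\mathbb C^m$ with $\mathbb R^{2m}$ preserves block norms. Proposition 1 therefore gives $\delta(D(\boldsymbol x))\le\varphi_{2m}(s,d)$ for every $s$ block sparse $\boldsymbol x\in\mathbb C^{md}$. A complex measurement supplies two real equations, which leads to the curve $\frac12\varphi_{2m}(s,d)$ of [1].

In [1], the agreement of this curve with the transition for complex Gaussian and FAR matrices is an experimental finding, and we do not prove it here. For $m=1$ with random supports and phases, Chen et al. [13] establish the asymptotic threshold for a class of matrices that includes the complex Gaussian ones.

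## V. Phase Transition Curves for FAR

Assume $0<K<N$. The curves proposed in [1] for block and standard recovery are, respectively,

$$
N_b=\tfrac12\varphi_{2M}(K,N),\qquad N_s=\tfrac12\varphi_2(KM,NM)=\tfrac M2\varphi_2(K,N).
$$

This section concerns these two functions. It is not needed for Proposition 1.

### A. The Block Curve

Proposition 5 of [1] approximates $N_b$ without error bounds. The next statement supplies them.

**Proposition 2.** *i) If $L:=\log\frac{N-K}{K\sqrt{4M-1}}\ge1$, then*

$$
\big|N_b-2MK-K\sqrt{2ML}\big|\le4K\big(\sqrt{2M}+L\big). \tag{5}
$$

*ii) For all $M\ge1$ and $0<K<N$,*

$$
0\le MN-\frac{(4M-1)(N-K)^2}{4N}-N_b\le\frac{N-K}4. \tag{6}
$$

*Proof:* Given in Appendix B. ∎

For $1\le L\le M$, part i) gives the order announced in [1],

$$
N_b=2MK+O\Big(K\sqrt{M\log\tfrac{N}{K\sqrt M}}\Big).
$$

When $L\to\infty$ and $L/M\to0$, it confirms the two leading terms of the approximation $N_{b1}=2MK-K/4+K\sqrt{(2M-1/2)L}$ of [1].

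Part ii) shows that the approximation called $N_{b3}$ in [1] is always an upper bound, with error at most $(N-K)/4$. The upper bound is essentially that of Foygel and Mackey [10, Table I]. In the intermediate regime, where $N/K$ is of order $\sqrt M$, (6) gives $N_b=2MK+O(K\sqrt M)$. We do not address the finer terms proposed in [1] for that regime.

### B. The Standard Curve

The order announced in [1] for $N_s$ follows from a complex analogue of a familiar real estimate [8], [11].

**Proposition 3.** *For all $M\ge1$ and $0<K<N$,*

$$
N_s\le2MK+MK\log(N/K). \tag{7}
$$

*Proof:* Given in Appendix C. ∎

### C. Discussion

Li et al. infer that $N_b<N_s$ for large $M$ and sparse scenes by comparing their approximations. The curves can instead be compared directly, without either restriction.

**Proposition 4.** *If $M\ge2$ and $0<K<N$, then $N_b<N_s$.*

*Proof:* Given in Appendix D. ∎

For $M=1$ the two curves coincide by definition.

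## VI. Conclusion

The bound underlying the phase transition curves of [1] follows from one inequality per block, the Cauchy–Schwarz inequality and a second moment. Short arguments also give the orders of growth of the radar curves and the strict advantage of the block curve. Whether the structured FAR matrix has its transition exactly on these curves is a separate question, which [1] examines by simulation and which we leave untouched.

## Appendix A: Proof of Proposition 1

Choose a set $\mathcal B$ of exactly $s$ indices outside which $\boldsymbol x_i=\boldsymbol 0$. For $i\in\mathcal B$, write $\boldsymbol x_i=\|\boldsymbol x_i\|\boldsymbol v_i$ with a fixed unit vector $\boldsymbol v_i$. Given $\tau\ge0$ and $\boldsymbol g\in\mathbb R^{md}$, define $\boldsymbol a\in\mathbb R^d$ by

$$
a_i=\begin{cases}\|\boldsymbol g_i-\tau\boldsymbol v_i\|,&i\in\mathcal B,\\ (\|\boldsymbol g_i\|-\tau)_+,&i\notin\mathcal B.\end{cases} \tag{8}
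$$

Then every $\boldsymbol h_i\in\mathbb R^m$ satisfies

$$
\langle\boldsymbol g_i,\boldsymbol h_i\rangle\le a_i\|\boldsymbol h_i\|+\tau\big(\|\boldsymbol x_i+\boldsymbol h_i\|-\|\boldsymbol x_i\|\big). \tag{9}
$$

For $i\notin\mathcal B$, this holds because $\boldsymbol x_i=\boldsymbol 0$ and $\|\boldsymbol g_i\|\le a_i+\tau$. For $i\in\mathcal B$, apply Cauchy–Schwarz to both inner products on the right of

$$
\langle\boldsymbol g_i,\boldsymbol h_i\rangle=\langle\boldsymbol g_i-\tau\boldsymbol v_i,\boldsymbol h_i\rangle+\tau\big(\langle\boldsymbol v_i,\boldsymbol x_i+\boldsymbol h_i\rangle-\|\boldsymbol x_i\|\big).
$$

If $\|\boldsymbol x+\boldsymbol h\|_{2,1}\le\|\boldsymbol x\|_{2,1}$, summing (9) gives

$$
\langle\boldsymbol g,\boldsymbol h\rangle\le\sum_i a_i\|\boldsymbol h_i\|\le\|\boldsymbol a\|\,\|\boldsymbol h\|.
$$

By scaling, this holds on all of $D(\boldsymbol x)$, so the supremum in (3) lies between $0$ and $\|\boldsymbol a\|$. For standard Gaussian $\boldsymbol g$ we have $\mathbb E\|\boldsymbol g_i-\tau\boldsymbol v_i\|^2=m+\tau^2$. Hence

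$$
\delta(D(\boldsymbol x))\le\mathbb E\|\boldsymbol a\|^2=s(m+\tau^2)+(d-s)\,\mathbb E(R_m-\tau)_+^2 .
$$

The last expectation is the integral in (4), and $\tau\ge0$ was arbitrary. ∎

## Appendix B: Proof of Proposition 2

Put $\rho=(N-K)/K$ and $X_m=\inf_{\tau\ge0}\{\tau^2+\rho\,\mathbb E(R_m-\tau)_+^2\}$. Then

$$
N_b=MK+\tfrac K2X_{2M},\qquad N_s=MK+\tfrac{MK}2X_2. \tag{10}
$$

In this appendix $m=2M$. For $b\ge0$ and $w>0$, the minimum below is attained at $\tau=wb/(1+w)$:

$$
\min_{\tau\ge0}\{\tau^2+w(b-\tau)_+^2\}=\frac{wb^2}{1+w}. \tag{11}
$$

### A. The Upper Bound in (5)

Let $q(t)=(m+2\sqrt{mt}+2t)^{1/2}$. The inequality of Laurent and Massart [14, Lemma 1] states that $\mathbb P(R_m\ge q(t))\le e^{-t}$ for $t>0$. Since $q(t)$ is the length of the vector $(\sqrt m+\sqrt t,\sqrt t)$, the triangle inequality gives

$$
q(L+t)-q(L)\le\sqrt2\big(\sqrt{L+t}-\sqrt L\big)\le\sqrt{2t}.
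$$

Thus $\mathbb P\big((R_m-q(L))_+^2>2t\big)\le e^{-L-t}$. Integrating over $t$ yields $\mathbb E(R_m-q(L))_+^2\le2e^{-L}$. Take $\tau=q(L)$ and use $\rho e^{-L}=\sqrt{2m-1}$ to obtain

$$
X_m\le m+2\sqrt{mL}+2L+2\sqrt{2m-1}.
$$

By (10), this implies the upper bound in (5).

### B. The Lower Bound in (5)

Let $u_0=\sqrt{m-1}$, and let $\psi(u)=\pi^{-1/2}e^{-(u-u_0)^2}$, a probability density on $\mathbb R$. The ratio $\phi_m/\psi$ vanishes for $u\le0$. For $u>0$ its logarithmic derivative is $(u-u_0)^2/u\ge0$. So $\phi_m-\psi$ changes sign once, from negative to positive. Its total integral is zero, so its integral over any half-line $[b,\infty)$ is nonnegative.

For $b=u_0+\sqrt L-1$, it follows that

$$
w:=\rho\,\mathbb P(R_m\ge b)\ge\frac{\rho}{\sqrt\pi}\int_{\sqrt L-1}^{\sqrt L}e^{-t^2}dt\ge\frac{\rho e^{-L}}{\sqrt\pi}\ge\frac{\sqrt m}2.
$$

Since $\rho\,\mathbb E(R_m-\tau)_+^2\ge w(b-\tau)_+^2$, (11) gives $X_m\ge b^2-b^2/w$. Put $c=\sqrt m+\sqrt L$. Then $0\le c-2\le b\le c$ and $c^2\le2(m+L)$. Using $L\ge1$, we get

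$$
X_m\ge c^2-4c-\frac{2c^2}{\sqrt m}\ge m+2\sqrt{mL}-8(\sqrt m+L).
$$

By (10), this is the lower bound in (5).

### C. The Bounds in (6)

We use the classical estimate $\mathbb ER_m\ge\sqrt{m-1/2}$; see [10, Section I-C]. Now let $b=\sqrt{m-1/2}$. Jensen's inequality and $\mathbb ER_m^2=m$ give, for $\tau\ge0$,

$$
(b-\tau)_+^2\le\mathbb E(R_m-\tau)_+^2\le\mathbb E(R_m-\tau)^2\le(b-\tau)^2+\tfrac12.
$$

Apply (11) with $w=\rho$. Its minimizer is at most $b$, so

$$
b^2\,\frac{N-K}N\le X_m\le b^2\,\frac{N-K}N+\frac\rho2.
$$

By (10), $N_b$ lies in an interval of length $(N-K)/4$ whose right endpoint is

$$
MK+\frac{(4M-1)K(N-K)}{4N}+\frac{N-K}4=MN-\frac{(4M-1)(N-K)^2}{4N}.
$$

This proves (6). ∎

## Appendix C: Proof of Proposition 3

The variable $R_2^2/2$ is exponential with mean one. Therefore

$$
\mathbb E(R_2-\tau)_+^2\le\mathbb E(R_2^2-\tau^2)_+=2e^{-\tau^2/2}.
$$

Taking $\tau^2=2\log(N/K)$ gives $X_2\le2\log(N/K)+2$. Now (7) follows from (10). ∎

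## Appendix D: Proof of Proposition 4

Let $F_m(\tau)=K(m+\tau^2)+(N-K)\,\mathbb E(R_m-\tau)_+^2$. The function $F_2$ is continuous and tends to infinity. Its right derivative at zero is $-2(N-K)\mathbb ER_2<0$. It therefore attains its minimum at some $\tau>0$, which we fix.

Let $\boldsymbol r=(r_1,\dots,r_M)$ consist of independent copies of $R_2$, so that $\|\boldsymbol r\|$ is distributed as $R_{2M}$. Since $0\le r_p\le\tau+(r_p-\tau)_+$, the triangle inequality gives

$$
\big(\|\boldsymbol r\|-\tau\sqrt M\big)_+^2\le\sum_{p=1}^M(r_p-\tau)_+^2.
$$

This is strict on the event $\{r_1>\tau,\ \|\boldsymbol r\|<\tau\sqrt M\}$, which has positive probability for $M\ge2$. Taking expectations yields

$$
2N_b\le F_{2M}(\tau\sqrt M)<MF_2(\tau)=2N_s,
$$

as claimed. ∎

## References

[1] Y. Li, T. Huang, X. Xu, Y. Liu, and Y. C. Eldar, "Phase transitions in frequency agile radar using compressed sensing," arXiv:2012.15089, 2020.

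[2] T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, "Analysis of frequency agile radar via compressed sensing," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] L. Wang, T. Huang, and Y. Liu, "Theoretical analysis for extended target recovery in randomized stepped frequency radars," arXiv preprint, 2019.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014. arXiv:1303.6672.

[5] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679, 2009.

[6] D. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1111.1041.

[7] S. Daei, F. Haddadi, and A. Amini, "Exploiting prior information in block sparse signals," arXiv:1804.08444, 2018.

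[8] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012. arXiv:1012.0621.

[9] N. Rao, B. Recht, and R. Nowak, "Tight measurement bounds for exact recovery of structured sparse signals," arXiv:1106.4355, 2011.

[10] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1305.2524.

[11] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," arXiv:1405.1102, 2014.

[12] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*. Springer, 2011.

[13] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, pp. 1302–1338, 2000.
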